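# Nearly Tight Memory–Probe Trade-offs for the Dynamic Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic optimal transport asks for an optimal plan on $n$ points whose weights and locations keep changing. The Skip Orthogonal List of Xu and Ding performs each simplex iteration in $O(n)$ expected time, but it takes quadratic space. We determine, up to logarithmic factors, how many entries of the cost matrix must be read (*probed*) when only $S$ bits of memory are available. Costs and weights are polynomially bounded integers, computation between probes is free, and $n\log^2 n\le S\le\gamma n^2$ for a constant $\gamma>0$.

Weight updates that take $s$ iterations, $2\le s\le n/8$, have amortized probe complexity $\tilde\Theta(sn^2/S)$. Unrestricted updates have amortized probe complexity $\tilde\Theta(n^3/S)$. The lower bounds hold for every randomized algorithm that reports the plan. The upper bounds show that near-linear memory already allows $O(n)$ probes per iteration, although they use exponential computation time.

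We also show that the number of iterations can be exponential in the Euclidean plane. With squared distances and $O(n)$-bit coordinates and weights, a tiny move of one point can force $2^{\Omega(n)}$ iterations of their method while changing only ten entries of the plan.

## 1 Introduction

The discrete *optimal transport (OT)* problem asks for a cheapest plan that ships the weights of a supply set $A$ to a demand set $B$ under a cost matrix $C$. In the dynamic version, points move and weights are transferred, and an optimal plan must be available after every update. Write $V=A\cup B$ and $n=|V|$. Xu and Ding [1] repair the previous solution by simplex iterations. Their Skip Orthogonal List performs $s$ iterations in $O(sn)$ expected time and occupies $\Theta(n^2)$ words. Two questions bear on how far this can be improved:

- **Memory.** A basis takes only $O(n)$ words, and costs can often be evaluated on demand. Xu and Ding leave a structure with a smaller memory footprint as future work. The obvious approach applies their list to segments of $b$ consecutive elements of the Euler tour. It uses $O(n+n^2/b^2)$ words and evaluates $O(nb)$ costs per iteration, which means $n^{3/2}$ evaluations at linear memory.
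- **Number of iterations.** Their method relies on small modifications needing few iterations. It is natural to hope that low-dimensional geometry guarantees this.

We answer the first question in the *probe model* (Section 2.2). The cost matrix is read-only, the algorithm retains $S$ bits, and it pays only for the entries that it reads. For polynomially bounded integer data and $n\log^2n\le S\le\gamma n^2$, we prove the following amortized expected bounds. Here $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

1. Each simplex iteration can be done with $\tilde O(n^2/S)$ probes (Theorem 2). In particular, $O(n\log^7n)$ bits suffice for $O(n)$ probes.
2. Every update can be done with $\tilde O(n^3/S)$ probes, however many iterations the simplex method would need (Theorem 3).
3. For $1\le s\le n/8$, every algorithm that reports the plan needs $\Omega(sn^2/S)$ probes on weight updates that take $s+1$ iterations (Theorem 4). Hence both upper bounds are optimal up to logarithmic factors.

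The lower bound also bounds running time. With costs given by an oracle, $O(n)$ time for all updates requires $\Omega(n^2)$ bits. With near-linear memory, an update is nearly as expensive as reading the whole matrix. The upper bounds, in contrast, use exhaustive search and do not give a fast implementation. They show that no argument counting cost evaluations can improve our lower bound by more than logarithmic factors.

For the second question we give an explicit planar instance with $O(n)$-bit numbers on which one point move forces $2^{\Omega(n)}$ iterations (Theorem 5).

### 1.1 Related Works

**Dynamic Minima.** The Skip Orthogonal List is related to Frederickson's two-dimensional topology tree [2]. Eppstein [3] maintains the minimum of a matrix under row and column replacements in linear space and $O(n\log^2 n)$ amortized time. This does not cover a simplex iteration, which can shift $\Omega(n)$ rows at once. Our arrangement into levels follows his structure and the logarithmic method [4].

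**Bounded Memory.** Keck [5] implements the network simplex method in linear memory, where one pricing pass may still evaluate all pairs. Van den Brand, Song and Weng [6] solve static minimum cost flow in $\tilde O(n^{1.5})$ space and $\tilde O(\sqrt n)$ passes. Aryanfard et al. [7] study dynamic connectivity in a model close to ours, and prove an $\Omega(n^2/S)$ probe bound for sublinear $S$.

**Indexes for Read-Only Matrices.** Brodal, Davoodi and Rao [8] prove trade-offs between index size and probes for range minima. Larsen and Williams [9] speed up Boolean matrix–vector queries by storing nearly empty submatrices. Chakraborty, Kamma and Larsen [10] improve this to $\tilde O(n^{3/2})$ bits and probes, and show that the product of the two must be $\Omega(n^3)$. Our lower bound hides one entry per block, as in [8, 10]. Its new part is the transport instance. Our upper bound extends the idea of stored certificates to weighted matrices, and it must also rebuild its index online with little memory.

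**Stable Committees.** Our certificates come from voting theory. We use the stable lotteries of Cheng et al. [11] and a weak form of their rounding by Jiang, Munagala and Wang [12].

**Long Simplex Paths.** Zadeh [13] constructed networks on which the simplex method takes exponentially many iterations. We use his network in the form given by Disser and Skutella [14]. Those instances choose arc costs freely. We know of no earlier exponential example for Euclidean transport in a fixed dimension.

### 1.2 Overview of Our Proofs

An iteration has to minimize $c_e-\theta_e$ over all pairs $e$, where the vector $\theta$ comes from the potentials. Every answer certifies a lower bound on every cost, and a pair must be probed only if its known bound is too weak. For 0/1 costs it is enough to remember recent answers, because each bound can improve only once. For general costs the bounds can creep upward and force the same pairs to be probed many times. We avoid this with two ideas.

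**First, we store certificates for possible futures.** The next $k$ iterations and their answers can be described in $O(k\log n)$ bits. Regard these futures as candidates and the pairs as voters who prefer higher bounds. A stable committee of polylogarithmically many futures has the property that the actual future beats it on only a small fraction of the pairs. We do not know which futures are consistent with the costs. However, the minimum of a few committees computed from random samples works equally well.

**Second, pairs whose certificate fails are certified again in batches.** Each batch has few failures of its own. So all batches formed during $k$ iterations have total size $O(n^2)$, and the memory is $\tilde O(k)$ beyond the basis.

Section 2 fixes the model and Section 3 describes the data structure. Section 4 derives the trade-offs, and Section 5 gives the planar example. The longer proofs are in the appendices.

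## 2 Preliminaries

### 2.1 Dynamic Optimal Transport

Let $E=A\times B$, $N=|E|$ and $h=\lceil\log_2N\rceil+1=\Theta(\log n)$. The weight vector $w$ is nonnegative on $A$, nonpositive on $B$, and sums to zero. We scale it to be integral. The dual problem is
$$\mathrm{OPT}(c)=\max\{\,w\cdot\pi:\ \pi_a-\pi_b\le c_{ab}\text{ for all }(a,b)\in E\,\}.$$
A *basis* is a spanning tree of pairs. It determines the potentials $\pi$, up to a constant, by equality on its pairs. The *adjusted cost* of a pair is $c_{ab}-\pi_a+\pi_b$.

We use the operations and the method of [1].

- A **Spatial Position Modification** moves one point, which replaces its row or column of $C$. The potentials are restored, and then primal iterations follow. Each brings in a pair of most negative adjusted cost (Dantzig's rule).
- A **Weight Modification** gradually transfers weight between two points. When a basic flow is about to become negative, a dual iteration removes its pair. The replacement has the smallest adjusted cost among the pairs crossing the resulting cut in the opposite direction.
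- A **Query** returns an optimal plan and its cost.

As in [1], insertions and deletions are handled through a pool of points of weight zero, so $V$ is fixed.

### 2.2 The Probe Model

A *probe* reads one current entry of $C$. An algorithm *uses $S$ bits* if it retains at most $S$ bits from one probe or update to the next. It may toss coins, and its computation between probes is unrestricted. It makes $T$ *amortized* probes per operation if every sequence of $R$ operations costs at most $P_0(n)+RT$ probes in expectation, for some function $P_0$. A Query is charged to the preceding update.

Our lower bound allows any $P_0$, and our upper bounds have $P_0=O(n^2\log n)$. Except in Section 5, costs are nonnegative integers, and costs and weights are bounded by a fixed polynomial in $n$.

### 2.3 Stable Committees

Maxima, minima and inequalities of vectors are taken coordinatewise. The following lemma is a weak form of the main theorem of [12]. Appendix A gives a short proof.

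**Lemma 1.** *Let $D\subseteq E$, let $F$ be a finite nonempty family in $(\mathbb Z\cup\{-\infty\})^E$, and let $r\ge1$ be an integer. There is a list of $rh$ members of $F$ whose maximum $M$ satisfies*
$$|\{e\in D:\psi_e>M_e\}|\le 2|D|/r\qquad\text{for every }\psi\in F.$$

## 3 The Committee Index

We solve a problem slightly more general than the one solved by the Skip Orthogonal List.

**Definition 1 (Pricing).** A *client* has a state of $O(S)$ bits. In each *step* it receives a command of $O(\log n)$ bits, which changes the state by a fixed deterministic rule. The new state determines a vector $\theta\in(\mathbb Z\cup\{-\infty\})^E$. Its finite entries are polynomially bounded, and at least one entry is finite. The command may also announce that one named point has moved, and costs change in no other way. The step must return a pair minimizing $c_e-\theta_e$, together with the minimum. Commands may depend arbitrarily on the costs and on earlier answers.

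### 3.1 The Overall Structure

Number the pairs $0,\dots,N-1$ and subtract $i/N$ from the entry of $\theta$ for pair $i$. This only breaks ties, and the finite entries now have distinct fractional parts. For a step, put
$$\lambda=\min_e\,(c_e-\theta_e),\qquad \varphi_e=\lceil\theta_e+\lambda\rceil .$$
Since costs are integers, $\varphi\le c$. We call $\varphi$ the *certificate* of the step. The command and the number $\lambda$ form its *record*, which has $O(\log n)$ bits.

**Lemma 2.** *Suppose that we know $\ell\in(\mathbb Z\cup\{-\infty\})^E$ with $\ell\le c$. The minimizer can be found by probing, apart from the minimizer itself, only pairs with $\ell_e<\varphi_e$.*

*Proof.* Probe the pairs with finite $\theta_e$ in increasing order of the key $\ell_e-\theta_e$. Stop when the next key exceeds the best value found. The minimizer has key at most $\lambda$, so exactly the pairs with key at most $\lambda$ are probed. No other pair has key equal to $\lambda$, because the fractional parts differ. Hence every other probed pair has $\ell_e<\theta_e+\lambda\le\varphi_e$. ∎

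We divide the steps into *epochs* of $k=\lceil S/\log^6 n\rceil$ steps. We store the client's state at the start of the epoch and all records since then.

**Definition 2 (Future).** Start from the client's current state and simulate any string of at most $k$ records, whether or not its numbers $\lambda$ are correct. For each pair $e$, let $\psi_e$ be the maximum of $\varphi_e$ over the simulated steps that precede the first announced move of an endpoint of $e$. An empty maximum is $-\infty$, and an illegal string gives the vector that is $-\infty$ everywhere. We call $\psi$ a *future*. It is *feasible on $D$* if $\psi_e\le c_e$ for all $e\in D$, with the current costs.

Each future has a name of $d=O(k\log n)$ bits and can be evaluated without probes. The records of the actual remainder of the epoch give a future that is feasible on $E$.

**Lemma 3.** *Let $D\subseteq E$ be determined by the stored data. With $O(h|D|)$ expected probes and $O(h^4d)$ bits, we can compute and store a vector $L\in(\mathbb Z\cup\{-\infty\})^D$ such that*

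1. *$L_e\le c_e$ for all $e\in D$;*
2. *every future $\psi$ that is feasible on $D$ has $\psi_e>L_e$ for at most $|D|/(4h)$ pairs $e\in D$.*

The proof is in Appendix A. We call $L$ a *Committee Index* with *domain* $D$.

**Definition 3 (Guard).** An index $L$ with domain $D$ *guards* a pair $e\in D$ if, since $L$ was built, no endpoint of $e$ has moved and every certificate has had $\varphi_e\le L_e$.

The structure has levels $0,\dots,h$, each holding at most one index. Let $U_j$ be the set of pairs not guarded by any index of level at least $j$. Between steps we maintain
$$|U_j|<2^j\qquad(0\le j\le h).\tag{1}$$
In particular $U_0=\emptyset$, so every pair has a guard. An epoch begins by discarding all indexes and building one at level $h$ with domain $E$.

### 3.2 The Update Operation

**Algorithm 1** (one step)

1. Apply the command. If it announces a move, the pairs at that point lose their guards.
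2. Set $\ell_e=L_e$ if an index $L$ guards $e$, and $\ell_e=-\infty$ otherwise.
3. Find the minimizer by Lemma 2 and store the record. The guarded pairs with $\varphi_e>\ell_e$ now lose their guards.
4. If (1) fails, take the largest $j$ for which it fails. Discard the indexes of levels $0,\dots,j$, and build an index at level $j$ with domain $U_{j+1}$.

The domains, the guards and the vector $\ell$ are never stored. They are recomputed from the records and the indexes. Appendix B analyzes the algorithm and proves the following theorem.

**Theorem 1.** *Let $n\le S\le n^2$. In the probe model, pricing can be solved without error using $O(S)$ bits and $O(n^2\log^7n/S)$ amortized probes per step, plus $O(n\log^2n)$ amortized probes per announced move.*

The same tools extend the upper bound of [10] from Boolean to min-plus products.

**Corollary 1.** *Let $X$ be an $n\times n$ matrix of polynomially bounded integers and let $r\ge1$ be an integer. With $O(rn\log^2n)$ precomputed bits and free computation, the min-plus product of $X$ with any polynomially bounded integer vector $x$ takes at most $n+2n^2/r$ probes.*

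*Proof.* Add $v/n$ to $x_v$ for $v=0,\dots,n-1$, and let $y_u=\min_v(X_{uv}+x_v)$. The desired product is $\lfloor y\rfloor$. The matrix $(\lceil y_u-x_v\rceil)_{uv}$ is at most $X$ and has an $O(n\log n)$-bit name. Apply Lemma 1 to the family of all these matrices and store the list. To answer a query, apply Lemma 2 to each row, with $\theta=-x$ and $\ell$ the corresponding row of $M$. ∎

## 4 Our Trade-offs for Dynamic Optimal Transport

### 4.1 Simplex Iterations

Take as the client's state the current forest and the potentials, normalized to vanish at a fixed point. This takes $O(n\log n)$ bits, as do the flows and weights. The commands are the Cut, Range Update and Link operations of [1].

For a primal iteration, set $\theta_{ab}=\pi_a-\pi_b$. For a dual iteration, use this value on the pairs that cross the cut in the required direction and $-\infty$ elsewhere. Each iteration takes $O(1)$ steps. When a point of degree $g$ in the basis moves, we announce the move, probe its $g$ basic pairs, and shift the $g$ adjacent subtrees in $O(g)$ steps. Theorem 1 now gives the following result.

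**Theorem 2.** *Let $n\log n\le S\le n^2$. In the probe model with polynomially bounded integer data, the method of [1] can be run with $O(S)$ bits and $O(n^2\log^7n/S)$ amortized probes per simplex iteration. Moving a point of degree $g$ in the basis costs another $O(gn^2\log^7n/S+n\log^2n)$ amortized probes.*

### 4.2 Arbitrary Updates

To remove the dependence on the number of iterations, we use the center-of-gravity method as the client. Blikstad et al. [15] used cutting planes in a similar way to bound the query complexity of matching. The method fits Definition 1 because each query point is determined by the earlier answers, so it needs no description of its own.

Let $W$ bound the costs, and let $Q$ be the total supply. We may assume $Q\ge1$. For a set $Z$ of pairs whose costs are stored, let $c^Z$ equal $c$ on $Z$ and $W$ elsewhere. Then $c^Z\ge c$. For an integer $\tau$, put
$$K(Z)=\{\pi\in[-nW-1,\,nW+1]^V:\ \pi_a-\pi_b\le c^Z_{ab}\text{ for all }(a,b)\in E,\ \ w\cdot\pi\ge\tau-\tfrac12\}.$$

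If $\mathrm{OPT}(c^Z)\ge\tau$, then $K(Z)$ contains a cube of side $1/(4Q)$. To see this, take optimal basic potentials with $|\pi_v|\le nW$. Lower each supply potential and raise each demand potential by at most $1/(4Q)$. Feasibility is preserved, and the objective drops by at most $1/2$.

To test whether $\mathrm{OPT}(c)\ge\tau$, start with $Z=\emptyset$ and repeat the following.

1. If $\mathrm{OPT}(c^Z)<\tau$, answer no.
2. Let $\pi$ be the centroid of $K(Z)$, and make a pricing step with $\theta_{ab}=\lceil\pi_a-\pi_b\rceil$.
3. If the minimum is nonnegative, answer yes. Otherwise add the returned pair to $Z$.

The answer no is correct because $c^Z\ge c$. The answer yes is correct because $\pi$ is then feasible for $c$ and $\mathrm{OPT}(c)$ is an integer.

A pair added to $Z$ has $c_{ab}<\pi_a-\pi_b$, so its constraint excludes the centroid. By Grünbaum's theorem [16], a halfspace that excludes the centroid of a convex body contains at most $2/3$ of its volume. Comparing the volume of the box with that of the cube shows that the test ends after $O(n\log n)$ rounds.

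After an update, binary search finds $\mathrm{OPT}(c)$ in $O(n\log^2n)$ steps. One more test, with $\tau=\mathrm{OPT}(c)+1$, ends with $\mathrm{OPT}(c^Z)=\mathrm{OPT}(c)$. An optimal basic plan for $c^Z$ is then optimal for $c$.

The client's state consists of $w$, $\tau$, and $Z$ with its costs, which take $O(n\log^2n)$ bits. Its commands report an update, start a test, or add a pair with its cost. In states where no query is needed, take $\theta=0$. Theorem 1 gives the following result.

**Theorem 3.** *Let $n\log^2n\le S\le n^2$. In the probe model with polynomially bounded integer data, an exact optimal plan can be maintained with $O(S)$ bits and $O(n^3\log^9n/S)$ amortized probes per update.*

### 4.3 The Matching Lower Bound

Let $q=\lfloor n/8\rfloor$ and $1\le s\le q$, and put
$$I=\lceil 2S/q\rceil,\qquad b=\lfloor q/I\rfloor,\qquad J=\lceil q/s\rceil,\qquad H=s+1.$$
If $n\le S\le\gamma n^2$ for a small constant $\gamma$, then $b\ge512$ and $b=\Omega(n^2/S)$.

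The supply points form groups $A_1,\dots,A_I$ of size $b$, together with hubs $x_0,\dots,x_J$. The demand points form groups $B_1,\dots,B_J$ of size $s$, together with hubs $y_0,\dots,y_I$. There are at most $5q+2\le n$ points. The pairs in the following table, for $i,j\ge1$, have cost $0$ and form a spanning tree $\mathcal T$. Their flows define the initial weights.

| Pair | $(u,y_i)$, $u\in A_i$ | $(x_0,y_i)$ | $(x_0,y_0)$ | $(x_j,y_0)$ | $(x_j,v)$, $v\in B_j$ |
|---|---|---|---|---|---|
| Flow | $2s$ | $1$ | $1$ | $2$ | $2$ |

Let $a_i$ be the first point of $A_i$. The pair $(a_i,y_0)$ costs $H$. For $v\in B_j$, call $A_i\times\{v\}$ a *block*. Each block contains one *hidden pair*, chosen uniformly and independently. It costs $H+p$ when $v$ is the $p$-th point of $B_j$. All remaining pairs cost $3H$. If metric costs are desired, add $3H$ to every cost, which changes neither plans nor iterations.

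*Modification $(i,j)$* transfers $2s+1$ units of supply from $x_j$ to $a_i$.

**Lemma 4.** *Modification $(i,j)$ takes exactly $s+1$ simplex iterations, and so does its inverse. After the modification the optimal plan is unique. Its positive entries in $A_i\times B_j$ are exactly the $s$ hidden pairs there.*

Each modification therefore forces a search in $s$ blocks of size $b$. There are at least $2S$ blocks, which is too many for the results to be remembered. Appendix C turns this into a proof of the following theorem.

**Theorem 4.** *There is a constant $\gamma>0$ such that the following holds for $n\le S\le\gamma n^2$ and $1\le s\le n/8$. Suppose that an algorithm for at most $n$ points uses $S$ bits and answers each Query with an optimal plan with probability at least $2/3$. Then it makes $\Omega(sn^2/S)$ amortized probes per update. This holds even if the costs are fixed integers of size $O(s)$ and every update is a weight modification that takes exactly $s+1$ simplex iterations.*

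Theorem 4 matches Theorem 2 up to logarithmic factors for every such $s$. For $s=\lfloor n/8\rfloor$ it matches Theorem 3.

## 5 An Exponential Example in the Plane

We first recall the network of [13, 14], with convenient costs. The network $G_0$ is the path $y_0^+\to y_{-1}^+\to y_0^-$. Both arcs have capacity $1$, and their costs are $1$ and $0$. For $i\ge1$, obtain $G_i$ from $G_{i-1}$ by adding vertices $y_i^+,y_i^-$ and four arcs of capacity $2^{i-1}$:

- the *straight* arcs $y_i^+\to y_{i-1}^+$ and $y_{i-1}^-\to y_i^-$, of cost $0$;
- the *cross* arcs $y_i^+\to y_{i-1}^-$ and $y_{i-1}^+\to y_i^-$, of cost $2^i$.

Let $\Phi_i(t)$ be the minimum cost of a flow of value $t\in[0,2^i]$ from $y_i^+$ to $y_i^-$.

**Lemma 5.** *$\Phi_i$ is the piecewise linear interpolation of $t^2$ at the integers. For $i\ge1$, the flow of value $2^i$ uses only the four new arcs.*

Now fix $m\ge1$ and $n=6m+6$. Let $\mathbf u_i=(1,0)$ for even $i$ and $\mathbf u_i=(0,1)$ for odd $i$. For signs $\sigma,\tau$, place the following points.

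- Each vertex $y_i^\sigma$ of $G_m$ becomes a demand point at $\sigma3^{m-i}\mathbf u_i$. Its demand is the total capacity of its outgoing arcs.
- Each arc between $y_i^\sigma$ and $y_{i-1}^\tau$ becomes a supply point at $2\cdot3^{m-i}(\sigma\mathbf u_i+\tau\mathbf u_{i-1})$. Its supply is the capacity of the arc.
- One more supply point $o$ lies at the origin and has supply $2(2^m+1)$. The demands of $y_m^+$ and $y_m^-$ are each increased by $2^m+1$.

The supply point of an arc is equidistant from the two ends of the arc. Put $\varepsilon=1/(13n6^m)$. For an arc of cost $\kappa$, displace its supply point parallel to $\mathbf u_i$ so that its squared distance to the head exceeds that to the tail by $\varepsilon\kappa$. This displacement has length $\varepsilon\kappa/(2\cdot3^{m-i})$.

The update moves $o$ to $\varepsilon2^{m-1}\mathbf u_m$. All coordinates have a common denominator of $O(m)$ bits, so they can be scaled to integers. Appendix D proves the following theorem.

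**Theorem 5.** *For every $m\ge1$ there is an instance with $6m+6$ points in $\mathbb Z^2$, squared Euclidean costs, and $O(m)$-bit coordinates and weights, together with a move of one point, such that:*

1. *the move is shorter than $3^{-m}$ times the smallest distance between two points;*
2. *the optimal plans before and after the move are unique and differ in ten entries;*
3. *Dantzig's rule needs at least $2^m$ iterations, from every initially optimal basis and under every way of breaking ties.*

*On a similar instance with $6m+5$ points, one weight modification needs at least $2^m-1$ iterations.*

## 6 Conclusion and Future Work

For polynomially bounded integer data, we have determined up to logarithmic factors how the number of cost evaluations in dynamic optimal transport depends on memory. We have also shown that, with $O(n)$-bit numbers, a small change of a planar instance need not be repaired in few iterations.

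Two limitations remain. First, our upper bounds take exponential time, so this paper does not settle the trade-off between memory and *running time* per iteration. Second, Theorem 4 uses the plan returned by a Query and does not cover algorithms that report only the optimal cost.

## Appendix A. Construction of a Committee Index

*Proof of Lemma 1.* Consider a finite zero-sum game. The minimizer picks an $r$-tuple from $F$, with maximum $Y$. The maximizer picks $\psi\in F$. The payoff is $|\{e\in D:\psi_e>Y_e\}|$.

Against any distribution of $\psi$, the minimizer can draw $r$ independent samples from that same distribution. By symmetry, $\Pr[\psi_e>Y_e]\le1/(r+1)$ for each $e$. By the minimax theorem, there is one distribution on tuples whose expected payoff is at most $|D|/r$ against every $\psi$. This is the stable lottery of [11].

Let $\mu_e$ be a median of $Y_e$ under this distribution. If $\psi_e>\mu_e$, then $\Pr[\psi_e>Y_e]\ge1/2$. Hence each $\psi$ exceeds $\mu$ on at most $2|D|/r$ pairs of $D$.

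Draw $h$ independent tuples and let $M$ be their overall maximum. For each $e$ we have $\Pr[M_e<\mu_e]\le2^{-h}<1/N$. So some outcome has $M\ge\mu$ on all of $D$. ∎

*Proof of Lemma 3.* Put $r=8h^2$. Start with $L=+\infty$, and let $X=\{e\in D:L_e>c_e\}$ denote the current set of violations. Membership in $X$ can be tested with one probe. While $X\ne\emptyset$, perform the following trial.

1. Scan $D$ to count $X$. Scan it again to collect a list $Z$ of $rhd+1$ independent uniform members of $X$, with their costs.
2. Let $F_Z$ be the family of futures that are feasible on $Z$. It contains the future of the empty string. By exhaustive search, and without probes, find a list as in Lemma 1 for $F_Z$, $D$ and $r$. Let $M$ be its maximum.
3. Scan $D$ once more. If $M_e>c_e$ for at most half of the pairs in $X$, *accept* $M$ and replace $L$ by $\min(L,M)$.

We bound the failure probability by the usual Occam argument [17]. There are at most $2^{rhd}$ maxima of lists of $rh$ futures, and this collection does not depend on $Z$. A fixed maximum that exceeds $c$ on more than half of $X$ is at most $c$ on all of $Z$ with probability less than $2^{-rhd-1}$. The chosen $M$ is at most $c$ on $Z$. By the union bound, it is accepted with probability at least $1/2$.

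Each acceptance at least halves $|X|$. So there are at most $h$ acceptances and at most $2h$ trials in expectation, which gives $O(h|D|)$ expected probes. At the end $X=\emptyset$, which is property 1.

A future $\psi$ that is feasible on $D$ belongs to every $F_Z$. If $\psi_e>L_e$, then $\psi_e>M_e$ for some accepted $M$. This happens for at most $h\cdot2|D|/r=|D|/(4h)$ pairs, which is property 2.

We store $L$ as at most $h\cdot rh$ names of $d$ bits each. The list $Z$ takes $O(rhd\log n)$ bits. Both amounts are $O(h^4d)$. ∎

## Appendix B. Complexity of the Committee Index

*Proof of Theorem 1.* **Correctness.** Condition (1) always holds for $j=h$, since $2^h>N$. So the level chosen in line 4 has $j<h$, and $|U_{j+1}|<2^{j+1}$ by its maximality. The rebuild empties $U_0,\dots,U_j$ and leaves the other sets $U_i$ unchanged. This restores (1).

A new domain contains no pair guarded at a higher level, and an index never regains a pair that it has lost. So guards are unique. The cost of a guarded pair has not changed since its guard was built. Hence $\ell\le c$, and Lemma 2 applies.

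**Memory.** With each index we store the step at which it was built. The records then give the client's state at that step, so we can evaluate the index. Its domain is determined by the records and by the higher indexes present at that step. Those indexes are still present, because replacing any of them discards all lower ones. All domains and guards can therefore be recomputed from the top level down, without probes. The total memory is
$$O\big(S+k\log n+(h+1)h^4d\big)=O(S+k\log^6n)=O(S).$$

**Probes.** Fix an epoch with $\nu$ announced moves. Let $P$ be the sum of the sizes of all domains built in the epoch. Let $\Lambda$ count the *losses*, meaning the occasions on which a pair loses its guard in line 1 or line 3.

Line 1 causes at most $n\nu$ losses. Now consider an index $L$ with domain $D$, and let $\psi$ be the future given by the actual remainder of the epoch after $L$ was built. This future was feasible at that time. Every pair that $L$ loses in line 3 has $\psi_e>L_e$. By Lemma 3 there are at most $|D|/(4h)$ such pairs. The lemma covers all feasible futures at once, so it does not matter how the commands were chosen. Summing over the indexes gives
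$$\Lambda\le \frac{P}{4h}+n\nu.\tag{2}$$

The set $U_j$ is empty after each build at a level at least $j$. Between such builds it grows only through losses, by at most one pair per loss. A build at level $j<h$ requires $|U_j|\ge2^j$. So there are at most $\Lambda/2^j$ builds at that level, each with a domain smaller than $2^{j+1}$. Including the initial build,
$$P\le N+2h\Lambda.\tag{3}$$

Together, (2) and (3) give $P\le2N+4hn\nu$ for every outcome of the coins. By Lemma 3, the builds cost $O(hN+h^2n\nu)$ expected probes.

By Lemma 2, every pair probed in line 3, except possibly the minimizer, loses its guard in that step. So line 3 makes at most $k+\Lambda$ probes during the epoch.

The epoch therefore costs $O(n^2\log n+\nu n\log^2n)$ expected probes. Dividing the first term by $k$ gives the stated bound. The last, possibly incomplete, epoch is covered by $P_0$. ∎

## Appendix C. Analysis of the Lower Bound

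*Proof of Lemma 4.* Let $v_1,\dots,v_s$ be the points of $B_j$ in order, and let $(u_p,v_p)$ be the hidden pair of $A_i\times\{v_p\}$. Put $(u_0,v_0)=(a_i,y_0)$, so that $(u_p,v_p)$ costs $H+p$ for $0\le p\le s$. Define spanning trees
$$\mathcal T_0=\mathcal T-(x_0,y_i)+(u_0,v_0),\qquad \mathcal T_p=\mathcal T_{p-1}-(x_j,v_{p-1})+(u_p,v_p).$$

**Potentials.** The potentials of $\mathcal T$ are zero, and every pair outside $\mathcal T$ has positive cost. The potentials of $\mathcal T_p$ are
$$\pi=H\text{ on }A_i\cup\{y_i\},\qquad \pi_{x_j}=-p,\qquad \pi_{v_{p'}}=-\min(p,p'),$$
and zero elsewhere. We check that every pair outside $\mathcal T_p$ has positive adjusted cost.

- Every difference $\pi_a-\pi_b$ is at most $H+s<3H$. This handles the pairs of cost $3H$.
- For a supply point in another group $A_{i'}$, the difference is at most $s<H$. This handles its pairs of positive cost.
- A hidden pair from $A_i$ to another group $B_{j'}$ has difference $H$ and a larger cost.
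- The pair $(u_{p'},v_{p'})$ has adjusted cost $p'-\min(p,p')$, which is positive for $p'>p$.
- The removed pairs $(x_0,y_i)$ and $(x_j,v_{p'})$, $p'<p$, have adjusted costs $H$ and $p-p'$.

**Flows.** Let $t\le2s+1$ be the amount transferred so far.

- For $0\le t\le1$, the tree $\mathcal T$ carries $1-t$ on $(x_0,y_i)$, $1+t$ on $(x_0,y_0)$, and $2-t$ on $(x_j,v_0)$.
- For $1\le t\le2$, the tree $\mathcal T_0$ carries $t-1$ on $(u_0,v_0)$ and $2-t$ on $(x_j,v_0)$.
- For $p\ge1$ and $2p\le t\le2p+2$, the tree $\mathcal T_p$ carries $t-2p$ on $(u_p,v_p)$ and $2p+2-t$ on $(x_j,v_p)$.

In each range, the only other flows that vary are those from $A_i$ to $y_i$. The flow from $a_i$ to $y_i$ never decreases. Every other point of $A_i$ diverts at most $2s-1$ of its $2s$ units. So these flows stay positive.

At each of the $s+1$ breakpoints, exactly one basic flow vanishes, namely that of the exchanged pair. This is true for both increasing and decreasing $t$. Both adjacent trees have positive adjusted costs on all nonbasic pairs, so the dual iteration passes from one to the other without ties.

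At $t=2s+1$ the plan of $\mathcal T_s$ is the unique optimum. Within $A_i\times B_j$ it is positive exactly on $(u_1,v_1),\dots,(u_s,v_s)$. ∎

Let $m=IJs\ge2S$ be the number of blocks, and put $\eta=2^{-11}$.

**Lemma 6.** *A randomized procedure that starts with no information about the hidden pairs and makes at most $\eta mb$ probes names the hidden pairs of at least $m/2$ blocks with probability at most $2^{-m}$.*

*Proof.* Fix the coins. Extend the procedure so that it next probes its one guess for each block, and then probes all remaining pairs. The *rank* of a block is the number of distinct pairs probed in it up to and including the hidden one.

The $m$ ranks determine the hidden pairs, since they let us replay the procedure. So the map from the $b^m$ inputs to the $b^m$ rank vectors is a bijection. Hence the ranks are independent and uniform in $\{1,\dots,b\}$.

Fewer than $m/4$ blocks receive more than $4\eta b$ of the original probes. If the procedure succeeds, then at least $m/4$ blocks have rank at most $4\eta b+1$. Since $b\ge2^9$, this has probability at most
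$$2^m(4\eta+1/b)^{m/4}\le2^m(2^{-8})^{m/4}=2^{-m}.\qquad∎$$

*Proof of Theorem 4.* Suppose that the algorithm achieves the amortized bound $T=\eta sb/18$. Give it a long sequence of rounds. Each round picks $(i,j)$ uniformly and independently, applies modification $(i,j)$, makes a Query, and undoes the modification. If the sequence is long enough compared with $P_0$, some round costs at most $3T$ probes in expectation. Fix that round.

The input and the memory at the start of this round are jointly independent of the pair $(i,j)$ chosen in it. Run the round from this memory once for each of the $IJ=m/s$ choices. The expected total number of probes is at most $3Tm/s=\eta mb/6$. So the total exceeds $\eta mb$ with probability at most $1/6$.

By Lemma 4, each correct answer names the hidden pairs of its $s$ blocks. The expected number of correctly named blocks is therefore at least $2m/3$. It follows that at least $m/2$ blocks are named correctly with probability at least $1/3$. With probability at least $1/6$, this happens within $\eta mb$ probes.

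Now replace the memory by a uniformly random string of $S$ bits, and stop after $\eta mb$ probes. This procedure starts with no information and succeeds with probability at least $2^{-S}/6$. Lemma 6 gives $2^{-S}/6\le2^{-m}\le2^{-2S}$, which is false for $S\ge3$. So the amortized cost exceeds $\eta sb/18=\Omega(sn^2/S)$. ∎

## Appendix D. Analysis of the Planar Example

*Proof of Lemma 5.* Clearly $\Phi_0(t)=t$. Suppose that a flow of value $t$ in $G_i$ sends $t'$ units through $G_{i-1}$. Then the cross arcs carry $t-t'$ in total and the straight arcs carry $t+t'$ in total. Hence $t'\le\min(t,2^i-t)$. Every such $t'\ge0$ is attained by splitting both totals evenly.

The least cost for a given $t'$ is $\Phi_{i-1}(t')+2^i(t-t')$. By induction all slopes of $\Phi_{i-1}$ are below $2^i$, so the largest $t'$ is best. Thus $\Phi_i(t)=\Phi_{i-1}(t)$ for $t\le2^{i-1}$, and otherwise
$$\Phi_i(t)=\Phi_{i-1}(2^i-t)+2^i(2t-2^i).$$
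This is linear between consecutive integers and equals $t^2$ at the integers. For $t=2^i$ we have $t'=0$, and the acyclic network $G_{i-1}$ carries no flow. ∎

Call a pair *near* if it joins the supply point of an arc to an end of that arc, or joins $o$ to $y_m^\pm$. Call all other pairs *far*.

**Lemma 7.** *If a basis consists of near pairs, then every far pair has positive adjusted cost. This holds before and after the move, and also when $o$ is deleted.*

*Proof.* First ignore all displacements. Consider the supply point $2\xi(\sigma\mathbf u_i+\tau\mathbf u_{i-1})$, where $\xi=3^{m-i}\ge1$. Every demand point has the form $\rho\xi\sigma\mathbf u_i$ or $\rho\xi\tau\mathbf u_{i-1}$. Its squared distance from the supply point is $\xi^2((\rho-2)^2+4)$.

The two near pairs have $\rho=1$ and $\rho=3$, and both cost $5\xi^2$. Every far pair has $\rho\le1/3$ or $\rho\ge9$, so it costs at least $16/9$ more. For $o$, the near pairs cost $1$ and the far pairs cost at least $9$. A basis of near pairs therefore has equal potentials on all demand points, and every far pair has adjusted cost at least $16/9$.

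Each displacement, including the move of $o$, has length at most $\varepsilon2^m$. All undisplaced distances are at most $6\cdot3^m$. So each cost changes by at most $13\cdot6^m\varepsilon=1/n$. An adjusted cost is an alternating sum of at most $n$ costs, so it changes by at most $1$. ∎

*Proof of Theorem 5.* The move has length $\varepsilon2^{m-1}<3^{-m}$, and the smallest distance between two points is $1$. This is statement 1.

**Optimal plans.** The near pairs form a connected graph and support a feasible plan. Apply Lemma 7 to an optimal basis of the problem restricted to them. It follows that every optimal plan of the full problem uses only near pairs.

Given a plan on near pairs, define the flow on an arc as the amount that its supply point ships to the head. The demand constraints say exactly that this is a flow in $G_m$ of some value $t\in[0,2^m]$, and that $o$ ships $2^m+1\pm t$ to $y_m^\pm$. In particular, both near pairs at $o$ always have positive flow.

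Up to an additive constant, the plan costs $\varepsilon$ times the cost of the flow before the move. After the move there is an extra term $-\varepsilon2^{m+1}t$. The slopes of $\Phi_m$ lie between $1$ and $2^{m+1}-1$. So the optimum has $t=0$ before the move and $t=2^m$ after it. By Lemma 5 both plans are unique. They differ in two entries for each of the four last arcs and in two entries at $o$. This is statement 2.

**The initial basis.** In the initial plan, the supply point of each arc ships only to the tail. Hence any optimal potentials satisfy $\pi_y-\pi_{y'}\le\varepsilon\kappa$ for every arc $y\to y'$ of cost $\kappa$. They also agree on $y_m^+$ and $y_m^-$, and we may take this common value to be $0$.

The path $y_m^+\to\dots\to y_0^+\to y_{-1}^+\to y_0^-\to\dots\to y_m^-$ visits every vertex and has cost $1$. So every demand potential lies in $[-\varepsilon,\varepsilon]$. By the estimates in Lemma 7, every far pair has adjusted cost at least $16/9-2/n-2\varepsilon>0$.

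Thus every initially optimal basis consists of near pairs. By Lemma 7 and induction, so does every basis reached after the move.

**The iterations.** Every such basis contains both near pairs at $o$. Removing $o$ leaves a forest $\mathcal F$ with two components. Call a potential *admissible* if it satisfies the dual constraints of all near pairs not at $o$. We claim that some admissible potential is always tight on $\mathcal F$. Initially, the old optimal potential has this property.

Suppose that the claim holds before an iteration. The current basic potentials differ from the admissible one by a constant on each component of $\mathcal F$. So near pairs within a component have nonnegative adjusted cost, and the entering pair $e$ joins the two components. By Dantzig's rule, $e$ has the smallest slack among the near pairs that cross in its direction.

Shift the admissible potential on one component until $e$ is tight. Pairs crossing in the direction of $e$ keep nonnegative slack, and pairs crossing in the other direction lose none. The result is admissible and tight on $\mathcal F+e$. The next forest is contained in $\mathcal F+e$, so the claim persists.

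Away from $o$, every plan on the segment traversed by this iteration is supported on $\mathcal F+e$. By complementary slackness, it corresponds to a minimum cost flow for its own value $t$. Both $t$ and the flow cost are affine along the segment. So $\Phi_m$ is affine on the interval of values traversed, and by Lemma 5 this interval has length at most $1$. Since $t$ must go from $0$ to $2^m$, statement 3 follows.

**Weight modification.** Delete $o$ and the extra demands, and transfer $2^m$ units of demand from $y_m^+$ to $y_m^-$. By Lemma 7, the optimal cost after $t$ units is $\varepsilon\Phi_m(t)$ plus a constant. The method keeps an optimal basis throughout the transfer, and the optimal cost is affine while one basis remains optimal. So at least $2^m$ bases are visited, which takes at least $2^m-1$ iterations. ∎
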